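# The Cost of a Switch: Sharp Trade-offs between Carryover and Autocorrelation in Switchback Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A switchback experiment cancels serially correlated noise, but each switch leaves the system in a state produced by the other policy. Wen et al. (2025) studied this trade-off in a Markov decision process observed for $n$ days of $T$ periods. They bounded the increase in mean squared error due to carryover by $O(\delta/n)+o(1/n)$, where $\delta$ is the effect of treatment on the transitions. We determine the worst-case order of this increase. For temporal difference estimation with a switch every $m$ periods, it is $(\delta^2+\delta\eta+1/n)/(nmT)$, where $\eta$ measures how the direct effect varies across states. The bound is two-sided, nonasymptotic and uniform in the horizon and the error covariance, and none of its three terms can be dropped. Parallel bounds hold for least squares and doubly robust estimators. We also bound from below the risk of every estimator under every adaptive design. With positively correlated Gaussian errors of autoregressive or exchangeable type, switching in every period is then locally asymptotically minimax up to a factor $1+O(\delta^2+\eta^2)$.

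## 1 Introduction

***Motivation.*** A platform that must run one policy at a time has to decide how often to alternate between treatment and control. The alternating-day (AD) design keeps each policy for a whole day, while a switchback changes it every $m$ periods. Wen et al. (2025) compared their mean squared errors (MSEs) for three estimators of the average treatment effect (ATE): ordinary least squares (OLS), least squares temporal difference learning (LSTD) and double reinforcement learning (DRL). For rewards bounded by one, their Theorem 1 reads

$$
\mathrm{MSE}(\mathrm{AD})-\mathrm{MSE}(\text{switchback})\ \ge\ \frac{G}{nT^2}-\frac{c\delta}{n}-o\Big(\frac1n\Big).\tag{1}
$$

Here $G$ is 16 times the sum of the error covariances over pairs of periods that receive different policies.

***Challenges.*** Inequality (1) leaves three questions open.

1. **How large is the carryover cost?** For autoregressive errors the gain in (1) has order $1/(nmT)$. The bound thus supports switching only if $\delta$ is at most of order $1/(mT)$. Being one-sided, it never shows that AD is better.
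2. **What happens in finite samples?** The numbers of days and of periods are often comparable. A remainder that is $o(1/n)$ for fixed $T$ may then exceed the gain.
3. **Can another procedure do much better?** The comparison omits adaptive designs and estimators that exploit the error covariance.

***Contributions.*** We address each question.

- Theorem 1 makes (1) two-sided and replaces $c\delta/n$ by $C(\delta^2+\delta\eta)/(nmT)$ for all three estimators. In linear models $\eta=0$. For LSTD the remainder is $O\{1/(n^2mT)\}$ once $n\ge C\log T$. Irregular switching times are allowed.
- Theorem 2 shows that these orders are attained. It also shows that carryover can favor the switchback.
- Theorem 3 compares switchbacks with all adaptive designs and all estimators.

## 2 Related Works

Our analysis draws on three literatures.

***A/B testing.*** Farias et al. (2022) and Johari et al. (2025) estimate treatment effects under Markovian interference by expanding around the uniformly random policy. This leaves a bias that is quadratic in the effect on the transitions, apart from truncation error. Our quadratic term is instead a difference of variances between designs. We borrow their point of expansion in proving Theorem 3.

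***Off-policy evaluation.*** The estimators come from Luo et al. (2024), Bradtke and Barto (1996) and Kallus and Uehara (2020). Xie et al. (2019) and Yin and Wang (2020) give finite-sample bounds for tabular estimators with independent reward noise. We use their martingale decomposition and their device of modifying an estimator on rare samples. Conditioning on transition counts is classical, and Grünewälder and Obermayer (2011) apply it to value estimation. Here it controls how the estimated weights are correlated over time, which lets us treat arbitrary error covariances.

***Experimental design.*** The closest result is (1), and we know of no later sharpening of it. Bojinov et al. (2023), Guo and Liang (2026) and Hu (2026) optimize switchbacks under finite carryover. Hu and Wager (2022) and Xiong et al. (2024) study the bias and variance of difference-in-means and importance sampling estimators. Sun et al. (2024) optimize designs that ignore the observations, in ARMA models with small signals. Glynn et al. (2020) and Li et al. (2023) derive variance-minimizing allocations for sequential decision problems. Wu et al. (2026) show that in general time series the best allocation for a doubly robust estimator can require the full history. Theorem 3 limits what that history can be worth in the present model.

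## 3 Preliminaries

***Data.*** We observe states, binary actions and rewards $(S_{i,t},A_{i,t},R_{i,t})$ on independent days $i\le n$ and periods $t\le T$. Throughout, $n$ is even and $T\ge2$. Put $Z_{i,t}=2A_{i,t}-1$.

***Model.*** States lie in a discrete set $\mathcal S$. Each day starts from a law $\nu$ and moves by the kernel $P_t^a$ when $A_{i,t}=a$. Rewards are

$$R_{i,t}=r_t^{A_{i,t}}(S_{i,t})+e_{i,t}.$$

The vector $e_i=(e_{i,t})_t$ has mean zero and covariance $\Sigma=(\sigma_e(k,t))_{k,t}$. It is independent of the states and actions, as in the proofs of Wen et al. (2025).

***Designs.*** A *schedule* is a vector $z\in\{\pm1\}^T$, and it assigns $Z_{i,t}=(-1)^iz_t$. Randomizing the first action of the experiment would only relabel the days. The switching times form the set $\mathcal K=\{t\ge2:z_t\ne z_{t-1}\}$, of size $K$. AD is the schedule $z=\mathbf 1$. The $m$-switchback has $z_t=(-1)^{\lfloor(t-1)/m\rfloor}$ and $K<T/m$.

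***Objective.*** Distributions are row vectors and functions are column vectors. Define value functions by $V_{T+1}^a=0$ and $V_t^a=r_t^a+P_t^aV_{t+1}^a$. The target is

$$\mathrm{ATE}=T^{-1}\nu(V_1^1-V_1^0).$$

We write $\mathrm{MSE}(z)$ for the MSE of a given estimator under $z$. Let $d_t^a$ be the law of the state at time $t$ when $a$ is used throughout. Let $q_t^a$ be its law in the experiment, on the days with $A_{i,t}=a$.

## 4 Cost and Optimality of Switchback Designs

***Toy example.*** Let $S_t\in\{\pm1\}$, let $S_{t+1}$ have conditional mean $\delta Z_t/2$, and take $r_t^a=0$ and $\sigma_e(t,t)=\sigma^2$. Weight each reward by $d_t^a/q_t^a$ and take the difference between the arms. The weights have mean one and are independent over time. They differ from one only at a switch, where their variance is $\delta^2/(1-\delta^2/4)$. Hence

$$nT^2\,\mathrm{MSE}(z)=4z^\top\Sigma z+4\sigma^2K\frac{\delta^2}{1-\delta^2/4}.$$

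The cost is paid once per switch and is quadratic in $\delta$. In general there is also a term linear in $\delta$ in each arm, and the main task is to show how far these two terms cancel.

### 4.1 Methods

***OLS.*** This method assumes

$$r_t^a(s)=\alpha_t+\beta_t^\top s+\gamma_ta,\qquad \mathbb E(S_{t+1}\mid S_t=s,A_t=a)=\phi_t+\Phi_ts+\Gamma_ta,\tag{2}$$

and fits both regressions separately for each $t$. With $\widehat D_1=0$ and $\widehat D_{t+1}=\widehat\Phi_t\widehat D_t+\widehat\Gamma_t$, it returns $T^{-1}\sum_t(\widehat\gamma_t+\widehat\beta_t^\top\widehat D_t)$.

Wen et al. (2025) assume that this estimate is bounded. We use an explicit safeguard instead. The estimate is set to zero if, for some $t$, either $\|\widehat\Phi_t\|>1$ or the pooled within-arm sample covariance of $S_{i,t}$ has an eigenvalue below $1/n$.

***LSTD.*** On a finite state space we use the indicator basis. Starting from $\widehat V_{T+1}^a=0$, let $\widehat V_t^a(s)$ be the average of $R_{i,t}+\widehat V_{t+1}^a(S_{i,t+1})$ over the days with $(A_{i,t},S_{i,t})=(a,s)$. An empty average is zero. The estimate is $(nT)^{-1}\sum_i(\widehat V_1^1-\widehat V_1^0)(S_{i,1})$.

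***DRL.*** Split the days into a fixed number of folds, each with equally many odd and even days. For each fold, estimate $V_t^a$ and $\omega_t^a=d_t^a/q_t^a$ from the other folds, with $\widehat V^a_{T+1}=0$. The estimate is $(nT)^{-1}\sum_i\widehat\psi_i$, where

$$\widehat\psi_i=(\widehat V_1^1-\widehat V_1^0)(S_{i,1})+2\sum_tZ_{i,t}\,\widehat\omega_t^{a}(S_{i,t})\{R_{i,t}+\widehat V_{t+1}^a(S_{i,t+1})-\widehat V_t^a(S_{i,t})\}$$

and $a=A_{i,t}$ in the $t$th summand.

### 4.2 Theoretical analysis

Write $\operatorname{osc}f=\sup f-\inf f$ and

$$\delta=\max_{t,s}\|P_t^1(s,\cdot)-P_t^0(s,\cdot)\|_1,\qquad \eta=\max_t\operatorname{osc}(r_t^1-r_t^0).$$

A direct effect that is constant across states has $\eta=0$, whatever its size. Let $\lambda$ be the smallest eigenvalue of $\Sigma$, and let $\Lambda=\max_t\sum_k|\sigma_e(k,t)|$.

**Assumption 1 (Scale).** $|r_t^a(s)|\le1$ and $\sigma_e(t,t)\le1$.

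**Assumption 2 (Positive transitions).** $|\mathcal S|\ge2$, and all entries of $\nu$ and $P_t^a$ are at least $p_*>0$.

Rewards bounded by $R_{\max}$ satisfy Assumption 1 after division by $R_{\max}$. Wen et al. (2025) impose the same positivity on the kernels for LSTD and DRL. Appendix A.1 gives the conditions for OLS (Assumption 3) and defines the DRL nuisance error $\tau_n$, which vanishes under the usual $o(n^{-1/4})$ rates.

The positive constants $c,C$ and those in $O(\cdot)$ depend only on the constants in the assumptions and on the number of folds. They do not otherwise depend on $n,T,z,\delta,\eta$ or $\Sigma$. Define the gain $G$ and the cost $\Pi$ by

$$
G(z)=4(\mathbf 1^\top\Sigma\mathbf 1-z^\top\Sigma z)=16\sum_{k<t,\ z_k\ne z_t}\sigma_e(k,t),\qquad
\mathrm{MSE}(\mathbf 1)-\mathrm{MSE}(z)=\frac{G(z)-\Pi(z)}{nT^2}.
$$

In this notation, (1) says that $\Pi(z)\le c\delta T^2+o(1)$.

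**Theorem 1.** *Let Assumption 1 hold, let $n\ge C\log T$, and let $z$ have $K\ge1$ switches.*

*(a) For LSTD, under Assumption 2,*
$$|\Pi(z)|\le CK(\delta^2+\delta\eta+1/n).$$

*(b) For OLS, under Assumption 3,*
$$|\Pi(z)|\le CK(\delta^2+1/n)(1+\Lambda/\sqrt n).$$

*(c) For DRL, under Assumption 2,*
$$|\Pi(z)|\le CK(\delta^2+\delta\eta)+CT^2(\tau_n+\tau_n^2).$$

The last factor in (b) tends to one for fixed $T$, and it is bounded uniformly in $T$ when the covariances are summable. For fixed $T$, part (c) extends, with remainder $o(1)$, to any estimator within $o(n^{-1/2})$ in $L^2$ of DRL with the true nuisances. Wen et al. (2025) use this approximation to treat LSTD with other bases.

The next result shows that each term is needed.

**Theorem 2.** *Let $\Sigma$ satisfy Assumption 1 with $\lambda\ge\lambda_0>0$, and let $n\ge C\log T$ and $K\ge2$.*

*(a) In every model with $\delta=0$ that satisfies Assumptions 1 and 2, LSTD has $\Pi(z)\ge(cK-C)/n$.*

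*(b) For all $\delta,\eta\in[0,1]$ there are models $\mathcal M_+$ and $\mathcal M_-$ with these parameters, not depending on $z$ and satisfying Assumptions 1 and 2 with $p_*=1/32$, in which LSTD has*

$$
\begin{aligned}
\Pi(z)&\ge cK(\delta^2+\delta\eta+1/n)-C/n&&\text{in }\mathcal M_+,\\
\Pi(z)&\le-cK\delta\eta+CK(\delta^2+1/n)&&\text{in }\mathcal M_-.
\end{aligned}
$$

*Both inequalities hold for DRL with the true nuisances, with the terms in $1/n$ deleted.*

*(c) For every $\delta\in[0,1]$ there is a model satisfying Assumptions 1 and 3, with absolute constants, in which OLS has $\Pi(z)\ge cK(\delta^2+1/n)-C/n$.*

With uncorrelated errors $G=0$, so parts (a) and (c) give AD a strict advantage once $K$ exceeds a constant. This offers an explanation for the small-sample advantage of AD in the simulations of Wen et al. (2025). In $\mathcal M_-$, on the other hand, the switchback wins with uncorrelated errors when $\delta/\eta$ is small and positive and $n$ is large.

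We now widen the comparison. An *adaptive design* may draw $A_{i,t}$ using $S_{i,t}$ and everything observed before it, including earlier days. The error vectors are independent of the randomness that drives the states and these draws. Given a model, let $\mathcal N$ contain all models with the same $\nu$ and error law whose mean rewards and transition probabilities differ from it entrywise by at most $(nT)^{-1/3}$. Define

$$\mathcal R^*=\inf_{\text{adaptive designs}}\ \inf_{\text{estimators}}\ \sup_{\mathcal N}\ \mathrm{MSE}.$$

The competing procedures may know $\Sigma$ and the center of $\mathcal N$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with Gaussian errors, $\lambda\ge\lambda_0>0$ and $n\ge C\log T$. For every schedule $z$, LSTD satisfies*

$$
1\le\frac{\sup_{\mathcal N}\mathrm{MSE}(z)}{\mathcal R^*}\le1+C\Big\{\Big(\frac{z^\top\Sigma z}{T}-\lambda\Big)+\delta^2+\eta^2+\frac1n+\frac1T+(nT)^{-1/3}\Big\}.
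$$

Three covariance families illustrate the theorems. Each corollary concerns LSTD under Assumptions 1 and 2, with $n\ge C\log T$.

**Corollary 1 (Autoregressive and moving average).** *Let $\sigma_e(k,t)=\sigma_*(|t-k|)\ge0$. Every schedule with $K\ge1$ beats AD if*
$$\delta^2+\delta\eta+1/n<c\,\sigma_*(1).$$
*Conversely, in $\mathcal M_+$ with $\lambda\ge\lambda_0$, AD beats every schedule with $K\ge C$ if*
$$\delta^2+\delta\eta+1/n>C\sum_{l\ge1}l\,\sigma_*(l).$$

For weak autoregressive correlation $\rho$, with $\eta=0$ and large $n$, the worst-case threshold for $\delta$ is therefore of order $\sqrt\rho$. Inequality (1) requires $\delta$ to be at most of order $\rho/(mT)$.

**Corollary 2 (Exchangeable).** *Let the errors have variance $\sigma^2$ and common correlation $\rho>0$. If $\sum_tz_t=0$ and $T\ge C/(\sigma^2\rho)$, then for all $\delta$ and $\eta$,*
$$\mathrm{MSE}(z)/\mathrm{MSE}(\mathbf 1)\le C/(\sigma^2\rho T).$$

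**Corollary 3 (Mixtures).** *Let the errors be Gaussian with $\sigma_e(k,t)=\int_{[0,1]}\rho^{|t-k|}\mu(d\rho)$, where $\mu$ is a positive measure and $\int\frac{1-\rho}{1+\rho}\,d\mu\ge\lambda_0>0$. Then the switchback with $m=1$ satisfies*
$$\sup_{\mathcal N}\mathrm{MSE}(z)\le\big[1+C\{\delta^2+\eta^2+n^{-1}+T^{-1}+(nT)^{-1/3}\}\big]\,\mathcal R^*.$$
*If $\rho^{|t-k|}$ is replaced by $(-\rho)^{|t-k|}$, the same bound holds for AD.*

This family contains white noise, positive autoregression, positive exchangeable correlation and their sums.

## 5 Discussion

The results suggest the following way to choose a design.

1. Compare the gain and the cost per switch. Under short-range correlation, neither grows with the length of the day.
2. Look for a day-level error component. If one is present and the days are long, switching wins even under large carryover, provided the transitions remain bounded away from zero.
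3. When effects are small and the errors are as in Corollary 3, adaptive allocation and more elaborate estimators offer little further gain.

The results have limits. The constants deteriorate as $p_*$ decreases and have not been optimized, so the thresholds above are orders of magnitude. The DRL remainder is not uniform in $T$. Theorem 3 gives near-optimality only when some sign vector nearly attains the smallest eigenvalue of $\Sigma$, and we do not claim that its rate is sharp.

## A Assumptions and Proofs

### A.1 Estimator-specific conditions

**Assumption 3 (Linear model).** Model (2) holds in a fixed dimension, with $\|s\|\le S_{\max}$ and $\|\Phi_t\|\le\rho_\Phi<1$. Under both designs being compared,
$$H_t:=\tfrac12\textstyle\sum_a\operatorname{Cov}_{q_t^a}(S)\succeq\ell I$$
for a constant $\ell>0$. In addition, either Assumption 2 holds or $\operatorname{Cov}(S_{t+1}\mid S_t=s,A_t=a)$ does not depend on $(s,a)$.

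The bounds on the states, on $\Phi_t$ and on $H_t$ follow from Assumptions 3–5 of Wen et al. (2025), since $\operatorname{Cov}(S_t)-H_t=O(\delta^2)$. Their proof treats the covariance of the state noise as free of the design. Our last condition either makes this explicit or replaces it by mixing.

For DRL, let $x=\max_{t,a}\|\widehat\omega_t^a-\omega_t^a\|_\infty$ and $y=\max_{t,a}\|\widehat V_t^a-V_t^a\|_\infty$. Define $\tau_n^2$ as the maximum of $\mathbb E(x^2+y^2+nx^2y^2)$ over the folds and the two designs. Thus $\tau_n\to0$ if $x$ and $y$ are $o(n^{-1/4})$ in $L^4$.

### A.2 Preliminary lemmas

Define

$$\zeta_t^a(s,s')=V_{t+1}^a(s')-P_t^aV_{t+1}^a(s),\qquad v_t^a(s)=\sum_{s'}P_t^a(s,s')\zeta_t^a(s,s')^2.$$

Both vanish at $t=T$. Their values along day $i$ are $\zeta_{i,t}$ and $v_{i,t}$, and we put $\xi_{i,t}=e_{i,t}+\zeta_{i,t}$. Further let

$$v_0=\operatorname{Var}_\nu(V_1^1-V_1^0),\quad \bar v=\frac1{2T}\sum_{t,a}d_t^av_t^a,\quad u_t^a=d_t^a-q_t^a,\quad j_t=q_t^0-q_t^1,\quad L_t=\sum_au_t^av_t^a.$$

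Neither $v_0$ nor $\bar v$ depends on the design. We write $P_{k:t}=P_k\cdots P_{t-1}$, with $P_{t:t}=I$.

A stochastic matrix with entries at least $p_*/2$ is a mixture that gives weight $p_*/2$ to a matrix with identical rows. It therefore contracts the oscillation of functions, and the $\ell_1$ norm of signed measures of mass zero, by $\varrho_0=1-p_*/2$. Fix $\varrho<1$ that exceeds $\varrho_0$ under Assumption 2 and $(1+\rho_\Phi)/2$ under Assumption 3. Set

$$h_t=\sum_{k\in\mathcal K\cup\{1\},\ k\le t}\varrho^{t-k},\qquad\text{so that}\quad h_t\le C,\quad\sum_th_t\le C(K+1).\tag{3}$$

**Lemma 1.** *Let $P_t,P_t'$ be kernels with entries at least $p_*/2$ whose rows differ by at most $\alpha$ in $\ell_1$. Let $f_t,f_t'$ have oscillation bounded by a constant, with $\operatorname{osc}(f_t-f_t')\le\alpha'$. Put $F_{T+1}=0$, $F_t=f_t+P_tF_{t+1}$ and $v_t=P_t(F_{t+1}^2)-(P_tF_{t+1})^2$, and define $F_t',v_t'$ likewise. Then*

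*(i) $\operatorname{osc}F_t\le C$, $\ v_t\le C$, and $\|\nu P_{1:t}-\nu P'_{1:t}\|_1\le C\alpha$;*

*(ii) $\operatorname{osc}(F_t-F_t')+\|v_t-v_t'\|_\infty\le C(\alpha+\alpha')$;*

*(iii) $\operatorname{osc}(P_{k:t}v_t-P'_{k:t}v_t')\le C\varrho^{t-k}(\alpha+\alpha')$.*

*Proof.* We have $\operatorname{osc}F_t\le C+\varrho_0\operatorname{osc}F_{t+1}$. At each step the distance between the two state laws is contracted by $\varrho_0$ and then increased by at most $\alpha$. This proves (i).

The identity
$$F_t-F_t'=(f_t-f_t')+(P_t-P_t')F_{t+1}'+P_t(F_{t+1}-F_{t+1}')$$
gives the first half of (ii) in the same way. Shift $F_{t+1}$ and $F'_{t+1}$ so that both vanish at a fixed state, which leaves the variances unchanged. They are then bounded by $C$ and differ by at most $C(\alpha+\alpha')$, which gives the second half.

Finally,
$$P_{k:t}v_t-P'_{k:t}v_t'=P_{k:t}(v_t-v_t')+\sum_{l=k}^{t-1}P_{k:l}(P_l-P_l')P'_{l+1:t}v_t'.$$
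Each of the $t-k+1$ terms has oscillation at most $C\varrho_0^{t-k}(\alpha+\alpha')$. Since $\varrho_0<\varrho$, (iii) follows. ∎

The next lemma localizes the distribution shift at the switches and exhibits the cancellation between the arms.

**Lemma 2.** *Under Assumptions 1 and 2, $\|j_t\|_1\le C\delta$, $\ \|u_t^a\|_1\le C\delta h_t$ and $|L_t|\le C\delta(\delta+\eta)h_t$.*

*Proof.* The first bound is Lemma 1(i) applied to the kernels of the odd and even days. The measure $q_t^aP_t^a$ equals $q_{t+1}^{1-a}$ if $t+1\in\mathcal K$, and $q_{t+1}^a$ otherwise. Hence $u_1^a=0$ and

$$u_{t+1}^a=u_t^aP_t^a+(2a-1)\,\mathbb I(t+1\in\mathcal K)\,j_{t+1}.\tag{4}$$

It follows that

$$u_t^a=(2a-1)\sum_{k\in\mathcal K,\,k\le t}j_kP^a_{k:t},\qquad L_t=\sum_{k\in\mathcal K,\,k\le t}j_k\big(P^1_{k:t}v_t^1-P^0_{k:t}v_t^0\big).$$

Each $j_k$ has mass zero, so contraction and Lemma 1(iii) give the remaining bounds. ∎

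Let $\mathcal F_t$ be generated by the states of all days up to period $t$. Write $\langle Y\rangle=n^{-1}\sum_i\mathbb EY_i$. All three estimators will be reduced to the form

$$\mathcal E(w)=\frac1n\sum_i\{(V_1^1-V_1^0)(S_{i,1})-T\,\mathrm{ATE}\}+\frac2n\sum_{i,t}Z_{i,t}(1+w_{i,t})\,\xi_{i,t}.$$

**Lemma 3.** *Let the $w_{i,t}$ be bounded and $\mathcal F_t$-measurable, with $\langle w_t\rangle=0$. Then*

$$n\,\mathbb E\,\mathcal E(w)^2=v_0+4T\bar v+4z^\top\Sigma z+4Q+4M,\tag{5}$$

*where $M=\sum_t(2\langle w_tv_t\rangle-L_t/2)$ and*

$$Q=\sum_{k,t}z_kz_t\sigma_e(k,t)\langle w_kw_t\rangle+\sum_t\langle w_t^2v_t\rangle\ \ge\ \lambda\sum_t\langle w_t^2\rangle.$$

*Proof.* Given all states, the vectors $e_i$ are independent with mean zero and covariance $\Sigma$. Given $\mathcal F_t$, the $\zeta_{i,t}$ are independent across days with mean zero and variances $v_{i,t}$. So the initial term, the sum involving $e$ and the individual terms involving $\zeta$ are orthogonal. Since $Z_{i,k}Z_{i,t}=z_kz_t$,

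$$n\,\mathbb E\,\mathcal E(w)^2=v_0+4\sum_{k,t}z_kz_t\sigma_e(k,t)\langle(1+w_k)(1+w_t)\rangle+4\sum_t\langle(1+w_t)^2v_t\rangle.$$

Now substitute $\langle w_t\rangle=0$ and $\langle v_t\rangle=\frac12\sum_ad_t^av_t^a-L_t/2$. The inequality follows from $\Sigma\succeq\lambda I$. ∎

Because $|\sigma_e|\le1$ and $v_{i,t}\le C$, (3) gives, for any $b\ge0$,

$$|\langle w_kw_t\rangle|\le b\,h_kh_t\varrho^{|t-k|}\ \text{ for all }k,t\quad\Longrightarrow\quad Q\le C(K+1)b.\tag{6}$$

The last lemma is a classical counting fact.

**Lemma 4.** *Take $N$ independent paths of a finite, time-inhomogeneous Markov chain. Let $N_t(s)$ count the visits to $s$ at time $t$, and $N_t(s,s')$ the transitions from $s$ to $s'$ at that time. Given all these counts, each path is a Markov chain with marginals $N_t(s)/N$ and kernels $N_t(s,s')/N_t(s)$.*

*Proof.* All arrays of paths with the given counts are equally likely. Their number is
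$$\frac{N!}{\prod_sN_1(s)!}\prod_{t<T}\prod_s\frac{N_t(s)!}{\prod_{s'}N_t(s,s')!}.$$
Fixing one path to be $(s_1,\dots,s_T)$ lowers $N$ and each count along that path by one. The ratio of the two numbers of arrays is $\frac{N_1(s_1)}N\prod_{t<T}\frac{N_t(s_t,s_{t+1})}{N_t(s_t)}$. ∎

### A.3 Proof of Theorem 1 for DRL and LSTD

**DRL.** With the true nuisances, $T(\widehat{\mathrm{ATE}}-\mathrm{ATE})=\mathcal E(w)$ for $w_{i,t}=(u_t^a/q_t^a)(S_{i,t})$, where $a=A_{i,t}$. These weights have mean zero and $\langle w_tv_t\rangle=L_t/2$. Thus $M=\frac12\sum_tL_t$.

If day $i$ has actions $a_1,\dots,a_T$, then for $k\le t$,

$$\mathbb E(w_{i,k}w_{i,t})=u_k^{a_k}P_k^{a_k}\cdots P_{t-1}^{a_{t-1}}\big(u_t^{a_t}/q_t^{a_t}\big).\tag{7}$$

By Lemma 2 and $q_t^a\ge p_*$, this is $O(\delta^2h_kh_t\varrho^{t-k})$. Hence (6) and Lemma 2 give $Q+|M|\le C(K+1)(\delta^2+\delta\eta)$. Under AD, $Q=M=0$. Subtracting the two instances of (5) proves (c) for the true nuisances.

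For estimated nuisances we use the standard cross-fitting argument. Condition on the training folds and mark estimation errors by tildes. The change in the summand $\psi_i$ has conditional second moment at most $CT^2(x^2+y^2+x^2y^2)$. Its conditional mean, averaged over the fold, is

$$\sum_a(2a-1)\Big[\nu\widetilde V_1^a+\sum_tq_t^a\big\{(\omega_t^a+\widetilde\omega_t^a)(P_t^a\widetilde V_{t+1}^a-\widetilde V_t^a)\big\}\Big].$$

The terms containing $\omega_t^a$ telescope to $-\nu\widetilde V_1^a$, so this mean is at most $4Txy$ in absolute value. Therefore

$$n\,\mathbb E\{T(\widehat{\mathrm{ATE}}-\mathrm{ATE})-\mathcal E(w)\}^2\le CT^2\tau_n^2.$$

Since $n\,\mathbb E\,\mathcal E(w)^2\le CT^2$, the Cauchy–Schwarz inequality completes the proof of (c). ∎

**LSTD.** Let $\widehat q_t^a$ and $\widehat P_t^a$ be the empirical state law and kernel on the days with $A_{i,t}=a$. Let $\mathcal G_t\in\mathcal F_t$ be the event that all entries of $\widehat q_1^a$ and of $\widehat P_k^a$ are at least $p_*/2$, for all $k<t$ and both $a$. On $\mathcal G_t$ we have $\widehat q_t^a\ge p_*/2$, so every cell at time $t$ contains at least $np_*/4$ days. Hoeffding's inequality, applied at time 1 and then conditionally on each $\mathcal F_t$, gives

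$$\mathbb P(\mathcal G_T^c)\le CTe^{-cn}\le(nT)^{-4}\qquad\text{for }n\ge C\log T.\tag{8}$$

*Part I: representation.* Put $\widehat d_t^a=\frac12(\widehat q_1^0+\widehat q_1^1)\widehat P^a_{1:t}$ and $\widehat u_t^a=\widehat d_t^a-\widehat q_t^a$. On $\mathcal G_T$,

$$\widehat V_t^a-V_t^a=\widehat P_t^a(\widehat V_{t+1}^a-V_{t+1}^a)+\bar\xi_t^a,$$

where $\bar\xi_t^a(s)$ is the average of $\xi_{i,t}$ in the cell $(a,s)$. Iterating shows that $T(\widehat{\mathrm{ATE}}-\mathrm{ATE})=\mathcal E(w)$ on $\mathcal G_T$, with

$$w_{i,t}=\mathbb I(\mathcal G_t)\,(\widehat u_t^a/\widehat q_t^a)(S_{i,t}),\qquad a=A_{i,t}.$$

These weights are bounded, $\mathcal F_t$-measurable and sum to zero over $i$. Given the states, each $\widehat V_t^a(s)$ is a combination of rewards with nonnegative coefficients of total at most $T$. So both $T(\widehat{\mathrm{ATE}}-\mathrm{ATE})$ and $\mathcal E(w)$ have conditional second moment at most $CT^2$, on or off $\mathcal G_T$. By (5) and (8),

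$$nT^2\,\mathrm{MSE}(z)=v_0+4T\bar v+4z^\top\Sigma z+4Q+4M+O(1/n).\tag{9}$$

*Part II: the term $M$.* On $\mathcal G_t$ we have $\mathbb E(\widehat P_t^a\mid\mathcal F_t)=P_t^a$. Hence

$$\big\|\mathbb E[\mathbb I(\mathcal G_{t+1})\widehat d_{t+1}^a]-\mathbb E[\mathbb I(\mathcal G_t)\widehat d_t^a]P_t^a\big\|_1\le\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1}).$$

By induction, $\|\mathbb E[\mathbb I(\mathcal G_t)\widehat d_t^a]-d_t^a\|_1\le\mathbb P(\mathcal G_t^c)$. The same bound holds with $q$ in place of $d$, because $\widehat q_t^a$ is unbiased. Since $\langle w_tv_t\rangle=\frac12\sum_a\mathbb E[\mathbb I(\mathcal G_t)\widehat u_t^a]v_t^a$, we obtain

$$M=\tfrac12\textstyle\sum_tL_t+O(1/n).\tag{10}$$

*Part III: the term $Q$.* Let $\widehat j_1=(\widehat q_1^0-\widehat q_1^1)/2$ and $\widehat j_k=\widehat q_k^0-\widehat q_k^1$ for $k\ge2$. Then $\widehat u_1^a=(2a-1)\widehat j_1$, and (4) holds on $\mathcal G_t$ with hats on all its terms. Each coordinate of $\widehat j_k$ has mean $j_k(s)$ and variance between $c/n$ and $C/n$. Thus

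$$c(\|j_k\|_1^2+1/n)\le\mathbb E\|\widehat j_k\|_1^2\le C(\|j_k\|_1^2+1/n).\tag{11}$$

Contraction and Minkowski's inequality give $\mathbb E[\mathbb I(\mathcal G_t)\|\widehat u_t^a\|_1^2]\le Ch_t^2(\delta^2+1/n)$.

Now condition on the transition counts of the odd days and on those of the even days. These determine the events $\mathcal G_t$ and the quantities $\widehat q,\widehat P,\widehat u$. By Lemma 4, (7) holds for the conditional expectation, with hats on the right side and an extra factor $\mathbb I(\mathcal G_t)$. Its absolute value is at most

$$C\,\mathbb I(\mathcal G_t)\,\varrho^{t-k}\|\widehat u_k^{a_k}\|_1\|\widehat u_t^{a_t}\|_1.$$

The Cauchy–Schwarz inequality and (6) yield $Q\le C(K+1)(\delta^2+1/n)$.

Combining this with (9), (10) and Lemma 2, every schedule satisfies

$$nT^2\,\mathrm{MSE}(z)=v_0+4T\bar v+4z^\top\Sigma z+O\{(K+1)(\delta^2+\delta\eta+1/n)\}.\tag{12}$$

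Subtracting the case $z=\mathbf 1$ proves (a). ∎

### A.4 Proof of Theorem 1 for OLS

We have $\|\Gamma_t\|\le S_{\max}\delta$. Also $\beta_t^\top H_t\beta_t\le1$ by Assumption 1, so $\|\beta_t\|\le C$. Both value functions are affine with the same slope $g_t$, where $g_{T+1}=0$ and $g_t=\beta_t+\Phi_t^\top g_{t+1}$. Thus $\|g_t\|\le C$ and $v_t^a\le C$. Moreover, $V_1^1-V_1^0$ is the constant $T\,\mathrm{ATE}=\sum_t(\gamma_t+g_{t+1}^\top\Gamma_t)$. Terms multiplied by $g_{T+1}$ are read as zero.

*Part I: representation.* Write $\Delta_tY=\frac2n\sum_iZ_{i,t}Y_i$. Let $X_{i,t}$ be $S_{i,t}$ minus its average over the days of the same parity. Put

$$\widehat H_{k,t}=n^{-1}\textstyle\sum_iX_{i,k}X_{i,t}^\top,\qquad\widehat H_t=\widehat H_{t,t},\qquad\widehat u_t=\widehat D_t-\Delta_tS_t.$$

Suppose the safeguard is inactive. The normal equations give $\widehat\gamma_t=\Delta_tR_t-\widehat\beta_t^\top\Delta_tS_t$ and $\widehat\Gamma_t=\Delta_tS_{t+1}-\widehat\Phi_t\Delta_tS_t$. Hence $\widehat D_{t+1}=\Delta_tS_{t+1}+\widehat\Phi_t\widehat u_t$. As $\Delta_{t+1}=-\Delta_t$ at a switch and $\Delta_{t+1}=\Delta_t$ otherwise,

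$$\widehat u_1=-\Delta_1S_1,\qquad\widehat u_{t+1}=\widehat\Phi_t\widehat u_t-2\,\mathbb I(t+1\in\mathcal K)\,\Delta_{t+1}S_{t+1}.\tag{13}$$

Let $Y_{i,t}=R_{i,t}+g_{t+1}^\top S_{i,t+1}-g_t^\top S_{i,t}$. It equals a constant plus $(\gamma_t+g_{t+1}^\top\Gamma_t)A_{i,t}+\xi_{i,t}$. Adding the zero sum $\sum_t(g_{t+1}^\top\widehat D_{t+1}-g_t^\top\widehat D_t)$ to the estimator gives

$$T\,\widehat{\mathrm{ATE}}=\sum_t\big\{\Delta_tY_t+(\widehat\beta_t+\widehat\Phi_t^\top g_{t+1}-g_t)^\top\widehat u_t\big\}.$$

The vector in parentheses is the fitted slope of $Y_t$ on $S_t$, which equals $\widehat H_t^{-1}n^{-1}\sum_iX_{i,t}\xi_{i,t}$. Therefore

$$T(\widehat{\mathrm{ATE}}-\mathrm{ATE})=\mathcal E(w^\circ),\qquad w^\circ_{i,t}=\tfrac12Z_{i,t}X_{i,t}^\top\widehat H_t^{-1}\widehat u_t.$$

For $k\le t$, the population version of $\widehat H_{k,t}$ is $H_{k,t}=H_k(\Phi_{t-1}\cdots\Phi_k)^\top$. Because the states are bounded,

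$$\|H_{k,t}\|\le C\varrho^{t-k},\qquad\mathbb E\|\widehat H_{k,t}-H_{k,t}\|^2\le C/n.\tag{14}$$

Let $\mathcal G_t\in\mathcal F_t$ now be the event that $\widehat H_k\succeq\ell I/2$ for $k\le t$ and $\|\widehat\Phi_k\|\le\varrho$ for $k<t$. Since $\widehat\Phi_k^\top=\widehat H_k^{-1}\widehat H_{k,k+1}$, Hoeffding's inequality again gives (8). Take $w_{i,t}=\mathbb I(\mathcal G_t)w^\circ_{i,t}$. These weights satisfy the conditions of Lemma 3. On $\mathcal G_T$ the safeguard is inactive and $w=w^\circ$.

Whenever the safeguard is inactive, (13) gives $|w^\circ_{i,t}|\le CnT$. So in all cases, $T(\widehat{\mathrm{ATE}}-\mathrm{ATE})$ has second moment at most $Cn^2T^4$ given the states. By (8), equation (9) holds for OLS as well.

*Part II: the term $Q$.* The means satisfy $\mathbb E\Delta_1S_1=0$ and $\mathbb E\Delta_{t+1}S_{t+1}=\pm(\Phi_t\mathbb E\Delta_tS_t+\Gamma_t)$, so they are $O(\delta)$. Hence $\Delta_tS_t$ has $L^4$ norm $O(\delta+n^{-1/2})$. By (13),

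$$\{\mathbb E[\mathbb I(\mathcal G_t)\|\widehat u_t\|^4]\}^{1/4}\le Ch_t(\delta+n^{-1/2}).\tag{15}$$

For $k\le t$,

$$\langle w_kw_t\rangle=\tfrac14z_kz_t\,\mathbb E\big[\mathbb I(\mathcal G_t)\,\widehat u_k^\top\widehat H_k^{-1}\widehat H_{k,t}\widehat H_t^{-1}\widehat u_t\big].\tag{16}$$

By (14), (15) and Hölder's inequality, this is $O\{h_kh_t(\delta^2+1/n)(\varrho^{t-k}+n^{-1/2})\}$. Inserting this into the definition of $Q$ and using (3) gives

$$Q\le C(K+1)(\delta^2+1/n)(1+\Lambda/\sqrt n).$$

*Part III: the term $M$.* If the conditional state covariance is constant, then $v_t^a(s)$ does not depend on $(a,s)$, and $M=0$. Otherwise Assumption 2 holds, and Lemma 2 with $\eta=0$ gives $|L_t|\le C\delta^2h_t$. Furthermore,

$$\langle w_tv_t\rangle=\tfrac12\mathbb E[\mathbb I(\mathcal G_t)\widehat\kappa_t^\top\widehat H_t^{-1}\widehat u_t],\qquad\widehat\kappa_t=n^{-1}\textstyle\sum_iZ_{i,t}X_{i,t}v_{i,t}.$$

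The vector $2\widehat\kappa_t$ is a difference of two sample covariances. It lies within $O(n^{-1/2})$ in $L^2$ of $\operatorname{Cov}_{q_t^1}(S,v_t^1)-\operatorname{Cov}_{q_t^0}(S,v_t^0)$, which is $O(\delta)$ by Lemmas 1(ii) and 2. With (15), this gives $|M|\le C(K+1)(\delta^2+1/n)$. Applying (9) to both designs proves (b). ∎

### A.5 Proof of Theorem 2

*A general bound.* Under AD we have $L_t=0$, and only $\widehat j_1$ enters the LSTD weights. Since $j_1=0$, the argument of A.3 gives $Q+|M|\le C/n$ for AD. So by (9) and (10),

$$\Pi(z)=4Q+2\textstyle\sum_tL_t+O(1/n),\tag{17}$$

where $Q$ and $L_t$ refer to $z$.

The Cauchy–Schwarz inequality gives $\langle w_t^2\rangle\ge\frac12\mathbb E[\mathbb I(\mathcal G_T)\|\widehat u_t^1\|_1^2]$. For $k\in\mathcal K$, recursion (4) gives $\|\widehat j_k\|_1\le\|\widehat u_k^1\|_1+\|\widehat u_{k-1}^1\|_1$ on $\mathcal G_T$. Hence $\sum_t\|\widehat u_t^1\|_1^2\ge\frac14\sum_{k\in\mathcal K}\|\widehat j_k\|_1^2$ on that event. By Lemma 3, (8) and (11),

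$$Q\ge c\sum_{k\in\mathcal K}(\|j_k\|_1^2+1/n)-C/n.\tag{18}$$

If $\delta=0$, then $L_t=0$ and (a) follows.

*The models.* Take states $(x,y)\in\{\pm1\}\times\{-1,0,1\}$, uniform $\nu$ and a parameter $b\in\{-1,0,1\}$. Given $(x,y)$ and $a$, draw the next coordinates $x',y'$ independently, with

$$\mathbb E x'=(2a-1)\delta/2,\qquad\mathbb P(y'=1)=\mathbb P(y'=-1)=(2+bx)/8.$$

Set $r_t^a(x,y)=(1+\eta a)y/2$. This model has the prescribed $\delta$ and $\eta$, and its transition probabilities are at least $1/32$.

Future rewards have mean zero, so $V_t^a=r_t^a$ and $v_t^a=(1+\eta a)^2(2+bx)/16$ for $t<T$. The integral of $x$ against $u_t^a$ is $(2a-1)\delta$ at a switch and zero elsewhere. Thus

$$L_t=\frac{b\,\delta(2\eta+\eta^2)}{16}\,\mathbb I(t\in\mathcal K,\ t<T).$$

The indicator equals one at least $K-1\ge K/2$ times. Integrating $x$ against $j_k$ also shows that $\|j_k\|_1\ge\delta$ for $k\ge2$.

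Let $\mathcal M_\pm$ be the model with $b=\pm1$. The inequalities in (b) follow from (17), (18) and the bound $Q\le CK(\delta^2+1/n)$ from A.3. For DRL with the true nuisances, the same argument applies without hats and without terms in $1/n$.

For (c), take $b=\eta=0$. Then (2) holds with $\Phi_t=0$, constant conditional covariance and $H_t\succeq I/2$, so $M=0$. Under AD only the centered variable $\Delta_1S_1$ enters (13). Hence $|\langle w_kw_t\rangle|\le C\varrho^{k+t}/n$ and $Q\le C/n$ for AD.

Under $z$, (16) gives $\langle w_t^2\rangle\ge c\,\mathbb E[\mathbb I(\mathcal G_T)\|\widehat u_t\|^2]$. For $k\in\mathcal K$, (13) gives $2\|\Delta_kS_k\|\le\|\widehat u_k\|+\|\widehat u_{k-1}\|$ on $\mathcal G_T$. The first coordinate alone gives $\mathbb E\|\Delta_kS_k\|^2\ge\delta^2+3/n$. So $Q\ge cK(\delta^2+1/n)-C/n$, and (9) proves (c). ∎

### A.6 Proof of Theorem 3

The left inequality holds by definition. Put $\varepsilon=(nT)^{-1/3}$ and $\kappa=\delta^2+\eta^2+\varepsilon$. The condition on $n$ lets us assume $\varepsilon\le p_*/2$.

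*Part I: risk of LSTD.* Every model in $\mathcal N$ has mean rewards bounded by 2 and transition probabilities at least $p_*/2$, so (12) applies to it. By Lemma 1, its $v_0$ is bounded and its $\bar v$ is within $C\varepsilon$ of the value at the center. Its $\delta$ and $\eta$ are also within $C\varepsilon$ of their central values. Hence

$$nT\sup_{\mathcal N}\mathrm{MSE}(z)\le4(z^\top\Sigma z/T+\bar v)+C(\kappa+1/n+1/T).\tag{19}$$

*Part II: a hard submodel.* We seek a perturbation for which no design can collect much extra information by steering toward noisy transitions. Let $U_{T+1}=0$ and

$$U_t=\tfrac12\textstyle\sum_a(v_t^a+P_t^aU_{t+1}),\qquad B_t=\tfrac12\{v_t^1-v_t^0+(P_t^1-P_t^0)U_{t+1}\}.$$

Lemma 1 gives $\operatorname{osc}U_t\le C$ and $\|B_t\|_\infty\le C(\delta+\eta)$. By construction,

$$v_t^a+P_t^aU_{t+1}=U_t+(2a-1)B_t.\tag{20}$$

Integrate (20) against $d_t^a$, sum over $t$ and average over $a$. Since $|(d_t^1-d_t^0)B_t|\le C\kappa$, this gives

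$$T\bar v=\nu U_1+\tfrac12\textstyle\sum_t(d_t^1-d_t^0)B_t=\nu U_1+O(T\kappa).\tag{21}$$

Now set $f_t^a=(2a-1)\lambda-B_t/2$. Squaring and using (20) cancels the term linear in $B_t$:

$$(f_t^a)^2/\lambda+v_t^a=\lambda+B_t^2/(4\lambda)+U_t-P_t^aU_{t+1}.\tag{22}$$

For $|\theta|\le c_0\varepsilon$ define

$$r_t^{a,\theta}=r_t^a+\theta f_t^a,\qquad P_t^{a,\theta}(s,s')=P_t^a(s,s')\{1+\theta(2a-1)\zeta_t^a(s,s')\}.$$

The functions $f$ and $\zeta$ are computed at the center and are bounded. For a small constant $c_0$, these models lie in $\mathcal N$ and $|\theta\zeta_t^a|\le1/2$.

Let $\Psi(\theta)$ be their ATE, and let $\dot P_t^a$ be the derivative of the kernel. Differentiating the Bellman recursion gives

$$T\,\Psi'(\theta)=\sum_{t,a}(2a-1)\,d_t^{a,\theta}\big(f_t^a+\dot P_t^aV_{t+1}^{a,\theta}\big).$$

The rows of $\dot P_t^a$ sum to zero, and $\dot P_t^aV_{t+1}^a=(2a-1)v_t^a$. By Lemma 1, setting $\theta=0$ changes each summand by $O(|\theta|)$. Therefore

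$$\Psi'(\theta)=2(\lambda+\bar v)-\frac1{2T}\sum_t(d_t^1-d_t^0)B_t+O(\varepsilon)=2(\lambda+\bar v)+O(\kappa).\tag{23}$$

*Part III: information under any design.* Let $f_i=(f_t^{A_{i,t}}(S_{i,t}))_t$. The action probabilities do not involve $\theta$, so the score is

$$\sum_if_i^\top\Sigma^{-1}e_i+\sum_{i,t}\frac{Z_{i,t}\zeta_{i,t}}{1+\theta Z_{i,t}\zeta_{i,t}}.$$

Write $\Sigma=JJ^\top$ with $J$ lower triangular. Then $f_i^\top\Sigma^{-1}e_i=\sum_t(J^{-1}f_i)_t(J^{-1}e_i)_t$. The first factor in each summand is known before $R_{i,t}$ is observed. The second is standard normal and independent of everything observed before $R_{i,t}$.

The score is thus a sum of martingale differences in the order of observation. Its variance satisfies

$$I(\theta)\le\sum_i\mathbb E_\theta\Big[f_i^\top\Sigma^{-1}f_i+\sum_t(v_{i,t}+C|\theta|)\Big]\le\sum_{i,t}\mathbb E_\theta\big[f_{i,t}^2/\lambda+v_{i,t}\big]+CnT\varepsilon.$$

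Under any design,
$$\mathbb E_\theta[P_t^{A_{i,t}}U_{t+1}(S_{i,t})]=\mathbb E_\theta U_{t+1}(S_{i,t+1})+O(|\theta|).$$
So the terms involving $U$ in (22) telescope within each day. With (21) and $\lambda\ge\lambda_0$,

$$I(\theta)\le nT(\lambda+\bar v+C\kappa).\tag{24}$$

*Part IV: conclusion.* We use the van Trees inequality (Gill and Levit, 1995). For a smooth family of densities with information $I$, a smooth target $\Psi$, and a continuously differentiable prior density $\pi$ that vanishes at the ends of a compact interval, every estimator satisfies

$$\int\mathbb E_\theta\{\widehat\Psi-\Psi(\theta)\}^2\,\pi(\theta)\,d\theta\ \ge\ \frac{(\int\Psi'\pi)^2}{\int I\pi+\int(\pi')^2/\pi}.$$

The squared-cosine prior on $[-c_0\varepsilon,c_0\varepsilon]$ has $\int(\pi')^2/\pi=C\varepsilon^{-2}=CnT\varepsilon$. Combining (23), (24) and the inequality $x^2/y\ge4x-4y$ for $y>0$, we obtain

$$nT\,\mathcal R^*\ge4(\lambda+\bar v)-C\kappa.\tag{25}$$

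Repeat the argument with $f_t^a=(2a-1)\lambda$ and unperturbed kernels. Then $\Psi'=2\lambda$ and $I\le nT\lambda$, so $nT\,\mathcal R^*\ge4\lambda^2/(\lambda+C\varepsilon)\ge c$. Subtract (25) from (19) and divide by $nT\,\mathcal R^*$ to finish the proof. ∎

### A.7 Proofs of Corollaries 1–3

**Corollary 1.** Each switch contributes one adjacent pair to $G$. Conversely, every pair in $G$ straddles a switch, and a given switch is straddled by at most $l$ pairs at lag $l$. Hence

$$16K\sigma_*(1)\le G(z)\le16K\textstyle\sum_{l\ge1}l\,\sigma_*(l).$$

Compare these bounds with Theorems 1(a) and 2(b). In the latter, the term $C/n$ is absorbed once $K$ exceeds a constant. ∎

**Corollary 2.** Here $z^\top\Sigma z=\sigma^2(1-\rho)T$ and $\mathbf 1^\top\Sigma\mathbf 1\ge\sigma^2\rho T^2$. Since $\delta\le2$ and $\eta\le4$, (12) gives $nT^2\,\mathrm{MSE}(z)\le CT$ and $nT^2\,\mathrm{MSE}(\mathbf 1)\ge4\sigma^2\rho T^2-C\ge2\sigma^2\rho T^2$. ∎

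**Corollary 3.** For $\rho<1$, the eigenvalues of the matrix $(\rho^{|t-k|})_{k,t}$ are at least $(1-\rho)/(1+\rho)$, the minimum of its spectral density. The same bound holds trivially at $\rho=1$. Thus $\lambda\ge\int\frac{1-\rho}{1+\rho}\,d\mu\ge\lambda_0$. For the alternating schedule,

$$\sum_{k,t}z_kz_t\rho^{|t-k|}=T\,\frac{1-\rho}{1+\rho}+\frac{2\rho\{1-(-\rho)^T\}}{(1+\rho)^2}\le T\,\frac{1-\rho}{1+\rho}+1.$$

The measure $\mu$ has mass at most one by Assumption 1. Hence $z^\top\Sigma z/T-\lambda\le1/T$, and Theorem 3 applies. Replacing $\rho$ by $-\rho$ conjugates $\Sigma$ by $\operatorname{diag}((-1)^t)$. This preserves $\lambda$ and exchanges the alternating schedule with AD. ∎
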